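# Second-order optimal denoising of structured random processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantized maximum a posteriori (Q-MAP) denoiser estimates a stationary source from its observation in white Gaussian noise of variance $\sigma^2$. For memoryless and structured first-order Markov sources, Zhou and Jalali showed that its mean square error divided by $\sigma^2$ tends to the information dimension $q_0$, if the noise vanishes before the block length grows. We strengthen this result in two ways. First, we prove that Q-MAP attains $q_0$, and that $q_0$ is optimal, for a class that contains Markov sources of every order and non-Markov sources. The block length and the noise level may be unrelated. Second, for regular first-order Markov sources, we show that the minimum mean square error per symbol is
$$q_0\sigma^2+\tfrac23K\sigma^3\big(2\ln\tfrac1\sigma\big)^{3/2}+O\big(\sigma^3\sqrt{\ln(1/\sigma)}\big),$$
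with an explicit constant $K>0$, and that Q-MAP attains both terms. Its excess error is of exact order $\sigma^3\sqrt{\ln(1/\sigma)}$, whereas the original tuning has an excess of order at least $\sigma^{9/4}$.

## I. Introduction

### A. Problem statement

Let $\mathbf X=(X_i)_{i\in\mathbb Z}$ be a stationary real-valued process. We observe $Y^n=X^n+\sigma N^n$, where the $N_i$ are independent standard Gaussian variables, independent of $\mathbf X$. The smallest achievable mean square error (MMSE) per symbol is
$$\mathrm{mmse}_n(\sigma)=\tfrac1n\,\mathbb E\big\|X^n-\mathbb E[X^n|Y^n]\big\|^2 .$$
The conditional mean depends on the whole law of $X^n$. The Q-MAP denoiser of Zhou and Jalali [1], adapted from a compressed sensing method of Jalali and Maleki [2], uses only the probabilities of short quantized windows. We ask how much this simplification costs.

The main theorem of [1] concerns chains with transition law $q_0\pi_c+\sum_{p=1}^m q_p\delta_{f_p(x)}$, where $\pi_c$ is a density and the $f_p$ are Lipschitz. It states that the Q-MAP error divided by $\sigma^2$ tends to $q_0$ when first the quantization is refined, then $\sigma\to0$, and last $n\to\infty$; see also the journal version [3]. In this order of limits, the structure of the entire block is recovered with high probability. That no longer happens for a long signal at a fixed noise level. Optimality of the value $q_0$ is obtained in [1] only for memoryless sources, from the work of Wu and Verdú [4]. A theorem for general structured sources is posed there as a problem.

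Later work treats Q-MAP under speckle noise [5], and bounds the error of compression-based denoisers up to constant and logarithmic factors [6]. For piecewise-constant signals, the Bayes estimator was studied by Yao [7], and rates for jump-penalized least squares under dense sampling are given in [8]. Thresholds of the form $\sqrt{2\ln(\cdot)}$ are classical in sparse estimation [9], where higher-order risk expansions have also been used to compare estimators [10]. To our knowledge, none of these works gives the second term of the high-SNR MMSE of a structured source with memory.

In this paper we prove a general first-order theorem, with a matching converse, uniformly in $n$. For regular Markov sources we then find the second term of the MMSE, show that Q-MAP attains it, and determine the exact order of the remaining gap.

Section II defines the denoiser and the sources. Section III recalls the information dimension. Section IV states the results, Section V proves them, and Section VI concludes.

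### B. Notations and definitions

We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm, and $x_I=(x_i)_{i\in I}$. The quantizer $[x]_b=2^{-b}\lfloor2^bx\rfloor$ acts coordinatewise, and $\Delta=2^{-b}$. For $a\in(\Delta\mathbb Z)^j$, the closed cell of $a$ is $Q(a)=a+[0,\Delta]^j$. We drop the superscript $n$ when the length is clear.

## II. Q-MAP denoiser

Let $\mathcal X\subset\mathbb R$ be a closed set containing the values of the source. Fix a window length $k$, a resolution $b$ and a weight $\lambda>0$. Write $a_{(i)}=a_{i-k+1}^i$, and set
$$w(a^k)=-\log\mathbb P([X^k]_b=a^k),\qquad c_w(a^n)=\sum_{i=k}^n w(a_{(i)}).$$
The Q-MAP estimate $\hat X$ is given by any measurable choice of
$$(\hat X,\hat a)\in\operatorname*{argmin}_{a\in(\Delta\mathbb Z)^n,\ u\in Q(a)\cap\mathcal X^n}\Big[\|Y-u\|^2+\frac\lambda b\,c_w(a)\Big].\tag{1}$$
This is the estimator of [1], normalized as in the proofs there. Closing the cells ensures that the minimum is attained. Its risk is $R_n=\frac1n\mathbb E\|\hat X-X\|^2$.

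We consider sources in which each symbol is either new or computed from its predecessors. Fix countably many Lipschitz *rules* $f_p:\mathbb R^{r_p}\to\mathbb R$, $p\ge1$. We call $r_p\ge0$ the memory of rule $p$, and put $r_0=0$.

**Definition 1.** A stationary process $\mathbf X$ with $\mathbb EX_0^2<\infty$ is *piecewise structured* if there is a process $\mathbf S$ with values in $\{0,1,2,\dots\}$, jointly stationary with $\mathbf X$, such that the following hold.

- (A1) If $S_i=p\ne0$, then $X_i=f_p(X_{i-r_p}^{i-1})$. If $S_i=0$, we call $X_i$ an *innovation*.
- (A2) Almost surely there is a *cut*, that is, an index $i$ with $j-r_{S_j}\ge i$ for all $j\ge i$.
- (A3) On $\{S_0=0\}$, the conditional law of $X_0$ given $\mathbf S$ and all other innovations has a density.

We write $q_0=\mathbb P(S_0=0)$.

By stationarity, the cuts are unbounded in both directions. They divide $\mathbb Z$ into finite intervals, each starting at a cut, which we call *pieces*.

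**Example 1 (Memoryless sources).** Every finite-variance i.i.d. mixture of a density and countably many atoms is piecewise structured. The rules are constants, and each piece is a single site.

**Example 2 (Markov sources of order $r$).** Consider a finite-variance stationary chain in which, given $X_{i-r}^{i-1}=x$, the symbol $X_i$ has law
$$q_0(x)\pi_c(\cdot|x)+\sum_{p\ge1}q_p(x)\delta_{f_p(x)}.$$
The weights and densities need only be measurable, with $\inf_xq_0(x)>0$. Let $S_i$ be the component chosen at time $i$.

Runs of $r$ innovations occur almost surely, and each begins at a cut. Let the first such run within $[1,\infty)$ end at time $T$. Given the past before time $0$ and $S_0^T$, the innovations in $[0,T]$ have a joint density. The future after $T$ depends on earlier times only through that run. This proves (A3).

In particular, all the sources of [1] with $q_0>0$ are included. Their marginals need not be discrete-continuous mixtures. For instance, let $f_1(x)$ be the Lebesgue measure of $[0,x]\setminus F$, where $F\subset[0,1]$ is a Cantor set of positive measure. This map is injective and sends $F$ to a null set. With $\pi_c$ uniform, $X_0$ therefore has a singular continuous component.

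**Example 3 (Long memory).** Let $\mathbf S$ be any stationary process satisfying (A2), and draw the innovations independently from a density. If the resulting source has finite variance, it is piecewise structured. It need not be Markov or ergodic.

## III. Information dimension and MMSE

Jalali and Poor [11] extended Rényi's information dimension [12] to stationary processes by setting
$$\bar d(\mathbf X)=\lim_{k\to\infty}\limsup_{b\to\infty}\frac1bH\big([X_0]_b\,\big|\,[X_{-k}^{-1}]_b\big).$$
The lower dimension uses $\liminf$ instead, and $d(\mathbf X)$ denotes the common value when the two agree.

For a scalar discrete-continuous mixture, the MMSE divided by $\sigma^2$ converges to the information dimension. For singular laws such as the Cantor distribution it can oscillate [4]. Thus a general theorem needs some structural hypothesis.

We also use the following fact about the quadratic Wasserstein distance $W_2$ [13, Theorem 8.3.1]. Suppose a weakly continuous curve of laws $\rho_\tau$ with finite second moments solves $\partial_\tau\rho_\tau+\operatorname{div}(\rho_\tau v_\tau)=0$. Then
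$$W_2(\rho_0,\rho_\sigma)\le\int_0^\sigma\|v_\tau\|_{L^2(\rho_\tau)}\,d\tau .\tag{2}$$

## IV. Main results

For a piecewise structured source, let $\beta_{n,k}$ be the expected fraction of sites in $[1,n]$ whose piece either is not contained in $[k,n]$ or uses a rule of memory at least $k$. Since pieces are finite, $\lim_k\lim_n\beta_{n,k}=0$. If all rules have memory less than $k$, then $\lim_n\beta_{n,k}=0$. In Example 1, $\beta_{n,1}=0$ for every $n$.

**Theorem 1.** *Let $\mathbf X$ be piecewise structured. Then $d(\mathbf X)=q_0$ and*
$$\liminf_{\sigma\to0}\ \inf_n\ \frac{\mathrm{mmse}_n(\sigma)}{\sigma^2}\ge q_0.\tag{3}$$
*For every $k$, the Q-MAP denoiser with $b=\lceil\log\frac1{\varepsilon\sigma}\rceil$ and $\lambda=\varepsilon b\sigma^2$ satisfies*
$$\limsup_{\varepsilon\to0}\ \limsup_{\sigma\to0}\ \sup_{n\ge k}\Big(\frac{R_n}{\sigma^2}-4\sqrt{\beta_{n,k}}\Big)\le q_0.\tag{4}$$

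Suppose all rules have memory less than $k$. A diagonal argument then gives $\varepsilon(\sigma)\to0$ for which both $R_n/\sigma^2$ and $\mathrm{mmse}_n/\sigma^2$ tend to $d(\mathbf X)$ as $n\to\infty$ and $\sigma\to0$, at arbitrary relative speeds.

The resolution must be tied to the noise level in this generality. If the atoms in Example 1 are dense in $\mathbb R$, then letting $b\to\infty$ first gives $\hat X=Y$ for every $\lambda$.

For the second theorem, let $\mathcal X=[0,1]$ and let $\mathbf X$ be the stationary chain
$$X_i\,|\,X_{i-1}\sim q_0\pi_c+\sum_{p=1}^mq_p\delta_{f_p(X_{i-1})},\qquad m\ge1,\quad q_0,\dots,q_m>0.\tag{5}$$
We call this chain *regular* if:

- (B1) $\pi_c$ is a positive Lipschitz density on $[0,1]$;
- (B2) each $f_p:[0,1]\to[0,1]$ is $C^2$ with nonvanishing derivative, and $f_p-f_{p'}$ has only simple zeros for $p\ne p'$;
- (B3) $X_0$ has a bounded density.

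The proof in [1] also uses smooth maps and a bounded stationary density. The maps may expand or contract, and their graphs may cross.

A *string* of length $\ell\ge1$ is a sequence $s=(s_2,\dots,s_\ell)$ in $\{1,\dots,m\}$. It defines a curve $\gamma=\gamma^s:[0,1]\to[0,1]^\ell$ by $\gamma_1(\theta)=\theta$ and $\gamma_j=f_{s_j}\circ\gamma_{j-1}$. For $2\le i\le\ell$, put
$$\nu_{s,i}=q_0^3\prod_{j\ne i}q_{s_j},\qquad \kappa_{s,i}=|\gamma_i'|\Big(\frac1{\sum_{j<i}\gamma_j'^2}+\frac1{\sum_{j\ge i}\gamma_j'^2}\Big)^{1/2},$$
and define
$$K=\sum_s\sum_{i=2}^{\ell}\nu_{s,i}\int_0^1\pi_c(\theta)\,\pi_c(\gamma_i(\theta))\,\kappa_{s,i}(\theta)\,d\theta.\tag{6}$$
The functions $\kappa_{s,i}$ are uniformly bounded, and the total weight $\nu$ of strings of length $\ell$ decays exponentially in $\ell$. Hence $0<K<\infty$.

**Theorem 2.** *Let $\mathbf X$ be a regular chain, take $k=2$, and put $t=\sqrt{2\ln(1/\sigma)}$. The limit $R_n^\infty(\lambda)=\lim_{b\to\infty}R_n$ exists for every $\lambda>0$. There are constants $c,C,\sigma_0>0$, depending only on the source, such that the following hold for all $\sigma\le\sigma_0$ and all $n\ge\sigma^{-3}$.*

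*(a) The MMSE satisfies*
$$\big|\mathrm{mmse}_n(\sigma)-q_0\sigma^2-\tfrac23Kt^3\sigma^3\big|\le Ct\sigma^3 .$$

*(b) For $\lambda=2\sigma^2\ln(1/\sigma)$,*
$$R_n^\infty(\lambda)-\mathrm{mmse}_n(\sigma)\le Ct\sigma^3 .$$

*(c) For every $0<\lambda\le\sigma$,*
$$R_n^\infty(\lambda)-\mathrm{mmse}_n(\sigma)\ge ct\sigma^3 .$$
*If in addition $\lambda\ge16t^2\sigma^2$, this difference is at least $c\lambda^{3/2}$.*

In particular, the choice $\lambda=\sigma^{3/2}$ of [1] has excess error at least $c\sigma^{9/4}$. For the piecewise-constant source, where $m=1$ and $f_1(x)=x$, the constant is
$$K=q_0^3\Big(\int_0^1\pi_c^2\Big)\sum_{l,l'\ge1}(1-q_0)^{l+l'-2}\sqrt{\frac1l+\frac1{l'}} .$$

The second term of the MMSE comes from jumps that are too small to detect. Missing a jump of standardized size $\zeta$ costs $\sigma^2\zeta^2$. Such jumps occur with density $K\sigma\,d\zeta$ per symbol, and the detection threshold is $|\zeta|\approx t$.

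## V. Proofs

### A. General setting

For a piece $I$ with labels $s=S_I$, let $I_0$ be its set of innovation sites. By (A1), $X_I=F_s(X_{I_0})$, where $F_s$ is Lipschitz and acts as the identity on the coordinates in $I_0$.

Conditional absolute continuity is preserved when one conditions on less. So (A3) and the chain rule show that $X_{I_0}$ has a joint density given $\mathbf S$ and the innovations outside $I$. By Rademacher's theorem, $F_s$ is almost surely differentiable at $X_{I_0}$. Let $V_I$ be the range of the derivative. Its dimension is $|I_0|$.

#### 1) Lower bound

**Lemma 1.** *We have $d(\mathbf X)=q_0$, and (3) holds.*

*Proof.* The past $X_{-k}^{-1}$ is a function of $\mathbf S$ and the innovations at sites other than $0$. Conditioning on these decreases the entropy. A law with a density has lower information dimension at least one, so (A3) and Fatou's lemma give $\underline d(\mathbf X)\ge q_0$.

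Conversely, fix $P$ and take $k\ge\max_{p\le P}r_p$. If $S_0=p\in[1,P]$, the quantized past confines $[X_0]_b$ to a bounded number of values. The conditional entropy is therefore at most $b\,\mathbb P(S_0\notin[1,P])+O(1)$. Letting $P\to\infty$ gives $\bar d(\mathbf X)\le q_0$.

For (3), reveal $\mathbf S$ and the innovations outside a piece $I$. The observations outside $I$ then carry no further information about $X_I$. Let $g$ be the conditional density of $X_{I_0}$. Almost surely $u=X_{I_0}$ is a Lebesgue point of $g$ with $g(u)>0$, and $A=DF_s(u)$ exists. Put $\phi_\sigma(h)=(F_s(u+\sigma h)-F_s(u))/\sigma$. In the coordinate $h$, the posterior density is proportional to
$$g(u+\sigma h)\exp\big(-\|N_I-\phi_\sigma(h)\|^2/2\big).$$
Since $\|\phi_\sigma(h)\|\ge\|h\|$, the exponential is at most $\exp(\|N_I\|^2/2-\|h\|^2/4)$. By the Lebesgue point property and dominated convergence, the displayed function converges in $L^1(dh)$ to $g(u)\exp(-\|N_I-Ah\|^2/2)$.

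Hence the posterior law of $\phi_\sigma(h)$ converges weakly to a Gaussian law on $V_I$ with identity covariance. Total variance is lower semicontinuous under weak convergence. So the total posterior variance of $X_I$, divided by $\sigma^2$, has lower limit at least $|I_0|$.

For any nonnegative process $\varphi_i$ jointly stationary with the pieces, we have $\mathbb E\varphi_0=\mathbb E\big[|I|^{-1}\sum_{i\in I}\varphi_i\big]$, where $I$ is the piece containing $0$. Apply this to the posterior variances above and to $\mathbf 1\{S_i=0\}$, and use Fatou's lemma. The normalized error at a site, given the side information, has lower limit at least $\mathbb E[|I_0|/|I|]=q_0$. This error depends neither on the site nor on $n$. ∎

Put $D_\sigma=\inf_{\tau\le\sigma}\inf_n\mathrm{mmse}_n(\tau)/\tau^2$, so that $\liminf_{\sigma\to0}D_\sigma\ge q_0$.

#### 2) Regularizer

We compare $\hat X$ with a candidate that has the same law as the source, and hence the same expected penalty. Estimators with this property are studied in optimal transport denoising [14]. Bounding $W_2$ along a diffusion is a technique of Otto and Villani [15].

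**Lemma 2.** *There is a random vector $X'$, coupled with $Y$ and distributed as $X^n$, such that $\mathbb E\|Y-X'\|^2\le n\sigma^2(1-D_\sigma)$.*

*Proof.* The density $\rho_\tau$ of $X+\tau N$ solves the continuity equation with velocity
$$v_\tau(y)=-\tau\nabla\ln\rho_\tau(y)=\big(y-\mathbb E[X\,|\,X+\tau N=y]\big)/\tau .$$
By orthogonality, $\|v_\tau\|^2_{L^2(\rho_\tau)}=n(1-\mathrm{mmse}_n(\tau)/\tau^2)$. Apply (2) and take an optimal coupling. ∎

The next lemma holds for an arbitrary source. Recall that $\varepsilon\sigma/2<\Delta\le\varepsilon\sigma$, and assume $\varepsilon<1$.

**Lemma 3.** *(i) There is a function $h\ge0$ with $\mathbb Eh([X^k]_b)\le k\log(1+7/\varepsilon)$ such that, whenever $w(a')<\infty$,*
$$w(a)-w(a')\ge-h(a')-\|a-a'\|^2/(2\sigma^2).$$

*(ii) Fix $\varepsilon$, $M$ and a closed set $A\subset\mathbb R^k$. Call $a'$ exceptional if $Q(a')$ meets $A$ and there is $a$ with*
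$$Q(a)\cap A=\emptyset,\qquad\|a-a'\|\le M\sigma,\qquad w(a)\le w(a')+M .$$
*The probability that $[X^k]_b$ is exceptional tends to zero as $\sigma\to0$.*

*Proof.* Write $\mu(a)=2^{-w(a)}$ and define
$$h(a')=\log\sum_a\frac{\mu(a)}{\mu(a')}\,2^{-\|a-a'\|^2/(2\sigma^2)}.$$
Keeping a single term of the sum gives both pointwise inequalities in (i). By Jensen's inequality,
$$\mathbb Eh\le k\log\sum_{j\in\mathbb Z}2^{-j^2\Delta^2/(2\sigma^2)}\le k\log(1+7/\varepsilon).$$

In (ii), $\mu(a')\le2^M\mu(a)$, and each $a$ serves at most $(1+4M/\varepsilon)^k$ values of $a'$. The probability is therefore at most
$$2^M(1+4M/\varepsilon)^k\ \mathbb P\big(0<\operatorname{dist}(X^k,A)\le(M+\sqrt k)\sigma\big).$$
These events decrease to the empty set. ∎

Let $v=(\hat X-X)/\sigma$ and $a=[X^n]_b$. Since $\|\hat a_{(i)}-a_{(i)}\|\le\sigma(\|v_{(i)}\|+\sqrt k\,\varepsilon)$, Lemma 3(i) gives
$$H_i:=w(\hat a_{(i)})-w(a_{(i)})+h(a_{(i)})+\|v_{(i)}\|^2+k\ \ge0 .$$
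Finite variance implies $\mathbb Ec_w(a)<\infty$. Comparing $\hat X$ with $X$ in (1) then gives $\mathbb E\|v\|^2<\infty$. Comparing it with $X'$ gives
$$\mathbb E\|N-v\|^2+\varepsilon\sum_i\mathbb EH_i\le n(1-D_\sigma)+\varepsilon k\,\mathbb E\|v\|^2+n\varepsilon k\big(1+\log(1+7/\varepsilon)\big).$$
Take $\varepsilon$ so small that $\varepsilon k\le1/4$ and the last term is at most $n$. Using $\|v\|^2\le2\|N\|^2+2\|N-v\|^2$, we obtain
$$\mathbb E\|v\|^2\le12n,\qquad\sum_i\mathbb EH_i\le\frac{5n}\varepsilon,\qquad\mathbb E\|N-v\|^2\le n(1-D_\sigma+\omega_\varepsilon),\tag{7}$$
where $\omega_\varepsilon=\varepsilon k(13+\log(1+7/\varepsilon))\to0$ as $\varepsilon\to0$.

#### 3) Structure estimation

Fix a finite set $\mathcal S$ of label sequences that use only rules of memory less than $k$. Call a piece *admissible* if it lies in $[k,n]$ and its label sequence belongs to $\mathcal S$.

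**Lemma 4.** *There is a constant $C_{\mathcal S}$, independent of $\varepsilon$, with the following property. Let $\mathcal B$ be the union of the admissible pieces with $\operatorname{dist}(v_I,V_I)>C_{\mathcal S}\varepsilon$. For each fixed small $\varepsilon$, we have $\sup_n\mathbb E|\mathcal B|/n\to0$ as $\sigma\to0$.*

*Proof.* For each rule used in $\mathcal S$, let $A_p=\{x\in\mathbb R^k:x_k=f_p(x_{k-r_p}^{k-1})\}$. This is a closed set. Fix $M\ge1$. Discard a piece if it contains a site $j$ for which $H_j>M$, or $\|\hat a_{(j)}-a_{(j)}\|>M\sigma$, or $a_{(j)}$ is exceptional for some $A_p$. By (7), Markov's inequality and Lemma 3(ii), the expected number of discarded pieces is at most $n(C_\varepsilon/M+o(1))$, uniformly in $n$.

Let $I$ be a remaining admissible piece, and let $j\in I$ have $S_j=p\ne0$. Then $Q(a_{(j)})$ meets $A_p$, and $w(\hat a_{(j)})-w(a_{(j)})\le H_j\le M$. Since $a_{(j)}$ is not exceptional, $Q(\hat a_{(j)})$ also meets $A_p$. So $\hat X$ obeys rule $p$ at $j$ up to an error $O(\Delta)$. Induction along the piece gives
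$$\|\hat X_I-F_s(\hat X_{I_0})\|\le C'_{\mathcal S}\,\varepsilon\sigma .$$
Moreover, $\|v_I\|_\infty\le M+1$. Almost surely,
$$\sup_{\|z\|_\infty\le M+1}\sigma^{-1}\big\|F_s(X_{I_0}+\sigma z)-X_I-\sigma DF_s(X_{I_0})z\big\|\longrightarrow0 .$$
By stationarity, the expected number of admissible pieces on which this supremum exceeds $\varepsilon$ is $n\cdot o(1)$, uniformly in $n$. All other remaining pieces satisfy $\operatorname{dist}(v_I,V_I)\le(C'_{\mathcal S}+1)\varepsilon$. Admissible pieces have bounded length, so it suffices to let $\sigma\to0$ and then $M\to\infty$. ∎

#### 4) Estimation

*Proof of Theorem 1.* Only (4) remains. Let $V\subset\mathbb R^n$ be the space of vectors whose restriction to each admissible piece $I$ lies in $V_I$. Let $\Pi$ be the orthogonal projection onto $V$. It is independent of $N$, and
$$\mathbb E\dim V\le n(q_0+\beta_{n,k}+\delta).$$
Here $\delta$ is the probability that the piece containing $0$ uses only rules of memory less than $k$ but has its label sequence outside $\mathcal S$. Expanding the square gives
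$$\mathbb E\|v-\Pi N\|^2=\mathbb E\|N-v\|^2-(n-\mathbb E\dim V)+2\,\mathbb E\langle N-\Pi N,v\rangle .\tag{8}$$

The last inner product is at most $\sum_I\|N_I\|\operatorname{dist}(v_I,V_I)$, summed over admissible pieces. Pieces outside $\mathcal B$ contribute at most $C_{\mathcal S}\varepsilon n$ in expectation. By the Cauchy–Schwarz inequality and (7), the others contribute at most
$$\Big(\mathbb E\sum_{j\in\mathcal B}N_j^2\Big)^{1/2}(12n)^{1/2}\le(3n\,\mathbb E|\mathcal B|)^{1/4}(12n)^{1/2}.$$
By (7), (8) and Lemmas 1 and 4, uniformly in $n$ as $\sigma\to0$,
$$\tfrac1n\mathbb E\|v-\Pi N\|^2\le\beta_{n,k}+\delta+\omega_\varepsilon+2C_{\mathcal S}\varepsilon+o(1).$$
Also $\frac1n\mathbb E\|\Pi N\|^2\le\min(1,q_0+\beta_{n,k}+\delta)$. Apply the triangle inequality in $L^2$. Let $\sigma\to0$, then $\varepsilon\to0$, and then enlarge $\mathcal S$ so that $\delta\to0$. Up to terms that vanish uniformly in $n$,
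$$R_n/\sigma^2\le q_0+2\beta_{n,k}+2\sqrt{\beta_{n,k}}\le q_0+4\sqrt{\beta_{n,k}}.\qquad∎$$

### B. 1-Markov setting

From now on $\mathbf X$ is a regular chain and $\sigma$ is small. Constants $c,C$ depend only on the source. We write $\tilde O(x)$ for a quantity of norm at most $t^Cx$.

The labels $S_i$ are i.i.d. A *segment* is an interval that starts at an innovation and ends just before the next one. Given $\mathbf S$, the segments are independent, and on a segment with string $s$ the signal is $\gamma^s(\theta)$ with $\theta\sim\pi_c$.

Extend each $f_p$ affinely to a $C^1$ map of $\mathbb R$, and choose $L$ with $1/L\le|f_p'|\le L$. Let $E$ be the finite set consisting of $0$, $1$ and the zeros in $[0,1]$ of all $f_p-f_{p'}$. By (B2),
$$|f_p(x)-f_{p'}(x)|\ge c\operatorname{dist}(x,E),\qquad p\ne p',\ x\in[0,1].\tag{9}$$
We use two cutoffs for lengths, $\ell_0=C_*\ln t$ and $\ell_1=C_*t^2$, where $C_*$ is a sufficiently large constant.

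#### 1) Regularizer

Say that $u\in[0,1]^n$ *jumps* at $i$ if $u_i\ne f_p(u_{i-1})$ for every $p$. Let $J(u)$ be its number of jumps. The next lemma makes precise an observation of [1].

**Lemma 5.** *As $b\to\infty$, the Q-MAP estimate converges almost surely to the almost surely unique minimizer over $[0,1]^n$ of*
$$\|Y-u\|^2+\lambda J(u).\tag{10}$$
*Consequently $R_n^\infty(\lambda)$ exists and is the risk of this minimizer.*

*Proof.* The stationary density is bounded above, and it is at least $q_0\pi_c$. Each quantization cell in $[0,1)^2$ thus has probability between $c\Delta^2$ and $C\Delta$. Its probability is at most $C\Delta^2$ if it misses the graphs of all the $f_p$. The graphs are closed, so along any sequence of cells converging to $u$ we have $\liminf c_w/b\ge n-1+J(u)$.

Conversely, on each maximal interval without jumps, $u$ lies on some curve $\gamma^s$. An arbitrarily short arc around that point has positive probability and meets $O(1/\Delta)$ cells. One of these cells has probability at least a constant times $\Delta$, and so does each of its windows. Windows across jumps have probability at least $c\Delta^2$. Hence there are cells arbitrarily near $u$ with $c_w/b\le n-1+J(u)+o(1)$. It follows that every limit point of the Q-MAP estimates minimizes (10).

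If $u$ minimizes (10) for data $y$, then $2u$ is a subgradient at $y$ of the convex function $y\mapsto\max_u[2\langle y,u\rangle-\|u\|^2-\lambda J(u)]$. This function is differentiable almost everywhere, which gives uniqueness. The risks converge by bounded convergence. ∎

In the rest of the paper, $\hat X$ denotes the minimizer of (10).

#### 2) Response estimation

Fix a string $s$ of length $\ell$, and let $\Gamma_s$ be the image of $\gamma=\gamma^s$. Logarithmic differentiation gives
$$\gamma_j''=\gamma_j'\sum_{l<j}\frac{f''_{s_{l+1}}}{f'_{s_{l+1}}}(\gamma_l)\,\gamma_l',\qquad\text{so}\qquad\|\gamma''\|\le C\sqrt\ell\,\|\gamma'\|^2 .$$
Parametrize the curve by arclength as $\bar\gamma(\alpha)$, with unit tangent $e(\alpha)$. If $\theta\sim\pi_c$, then $\alpha$ has density $\rho=\pi_c/\|\gamma'\|$. Since $1\le\|\gamma'\|\le C^\ell$,
$$\|e'\|+|(\ln\rho)'|\le C\sqrt\ell,\qquad C^{-\ell}\le\rho\le C,\qquad|\alpha-\alpha'|\le\sqrt\ell\,\|\bar\gamma(\alpha)-\bar\gamma(\alpha')\|,\tag{11}$$
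where derivatives are taken in $\alpha$. The last inequality holds because every coordinate of $\gamma$ is monotone.

For the model $X=\gamma(\theta)$, $Y=X+\sigma N$, let $p_s$ be the density of $Y$, let $B_s(y)=\mathbb E[X|Y=y]$, and let $P_s(y)=\bar\gamma(\hat\alpha)$ be a point of $\Gamma_s$ nearest to $y$.

**Lemma 6.** *(i) For every $\ell$ and $\theta$,*
$$\mathbb E\big[\|P_s(Y)-X\|^2\,\big|\,\theta\big]\le\sigma^2+C\ell^5\sigma^3,\qquad\mathbb E\|B_s(Y)-X\|^2\ge\sigma^2-C\ell\sigma^3 .$$

*(ii) Let $\ell\le\ell_1$, $z=\bar\gamma(\alpha)$, $\|y-z\|=\tilde O(\sigma)$ and $a_0=\langle y-z,e(\alpha)\rangle$. Then*
$$\operatorname{dist}(y,\Gamma_s)^2\ge\|y-z\|^2-a_0^2-\tilde O(\sigma^3).$$
*If $\alpha+a_0$ lies in the parameter range, equality holds up to $\tilde O(\sigma^3)$, and $P_s(y)=z+a_0e(\alpha)+\tilde O(\sigma^{3/2})$.*

*(iii) Let $\ell\le\ell_1$ and $\operatorname{dist}(y,\Gamma_s)=\tilde O(\sigma)$. Suppose $\hat\alpha$ is at least $\sqrt\sigma/2$ from both ends of its range. Then $B_s(y)=P_s(y)+\tilde O(\sigma^2)$ and*
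$$p_s(y)=(1+o(1))\,(2\pi\sigma^2)^{-(\ell-1)/2}\rho(\hat\alpha)\exp\big(-\operatorname{dist}(y,\Gamma_s)^2/(2\sigma^2)\big).$$

*Proof.* (i) Let $X=\bar\gamma(\alpha)$ and $a=|\hat\alpha-\alpha|$. By (11), $a\le2\sqrt\ell\,\sigma\|N\|$. Optimality of $\hat\alpha$ gives $(\hat\alpha-\alpha)\langle Y-\bar\gamma(\hat\alpha),e(\hat\alpha)\rangle\ge0$, also when $\hat\alpha$ is an endpoint. With the curvature bound, this yields
$$a\le\sigma|\langle N,e(\alpha)\rangle|+C\sqrt\ell\,(a\sigma\|N\|+a^2)\le\sigma|\langle N,e(\alpha)\rangle|+C\ell^{3/2}\sigma^2\|N\|^2 .$$
Since $\|P_s(Y)-X\|\le a$, the first bound follows.

The second bound is a van Trees argument [16]. Let $\chi(\alpha)$ be the minimum of $1$ and $\sigma^{-1}$ times the distance from $\alpha$ to the ends of its range. Put
$$\Psi=\big(\chi'+\chi(\ln\rho)'+\chi\langle N,e\rangle/\sigma\big)e+\chi e' .$$
Integration by parts in $\alpha$ gives $\mathbb E\langle B_s(Y)-X,\Psi\rangle=\mathbb E\chi\ge1-C\sigma$. By (11), $\mathbb E\|\Psi\|^2\le\sigma^{-2}+C/\sigma+C\ell$. The Cauchy–Schwarz inequality gives the claim.

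(ii) By (11), $\hat\alpha-\alpha=\tilde O(\sigma)$. For $a=\tilde O(\sigma)$, we have $\bar\gamma(\alpha+a)=z+ae(\alpha)+\tilde O(\sigma^2)$, and so
$$\|y-\bar\gamma(\alpha+a)\|^2=\|y-z\|^2-a_0^2+(a-a_0)^2+\tilde O(\sigma^3).\tag{12}$$
Minimizing over $a$ proves the assertions.

(iii) Apply (12) at $\alpha=\hat\alpha$, where $a_0=0$. For a large constant $C_1$ and $|a|\le\sigma t^{C_1}$, the unnormalized posterior density at $\hat\alpha+a$ equals its value at $\hat\alpha$ times $e^{-a^2/(2\sigma^2)}(1+\tilde O(\sigma))$. For larger $|a|$, (11) shows that the squared distance to $y$ exceeds its minimum by at least $t^4\sigma^2$. That range has relative mass at most $C^\ell\sigma^{-1}e^{-t^4/2}$, which is smaller than every power of $\sigma$. Integrating gives both formulas. ∎

Next, replace the label $s_i$ by an innovation. This produces two adjacent segments, with independent initial values $\theta,\theta'\sim\pi_c$. We call this pattern $(s,i)$. It occurs at a given position with probability $\nu_{s,i}$. Let $P_{s,i}$ and $B_{s,i}$ act separately on the two segments, and let $p_{s,i}$ be the product of their densities. The posterior odds of $(s,i)$ against a single segment with string $s$ are
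$$\Lambda_i=\frac{q_0\,p_{s,i}}{q_{s_i}\,p_s}.$$

Write $\kappa=\kappa_{s,i}(\theta)$, so that $C^{-\ell}\le\kappa\le C$. Define $\zeta$ by $\theta'=\gamma_i(\theta)+\sigma\kappa\zeta$. Call $\theta$ *generic* if all coordinates of $\gamma(\theta)$ are at least $\sqrt\sigma$ from $E$.

For $\ell\le\ell_0$ we have $C^\ell=\tilde O(1)$. Since $|\gamma_j'|\ge L^{-\ell}$, the nongeneric $\theta$ then have measure $\tilde O(\sqrt\sigma)$. For generic $\theta$ and $\zeta=\tilde O(1)$, the joint density of $(\theta,\zeta)$ is
$$\sigma\kappa\,\pi_c(\theta)\,\pi_c(\gamma_i(\theta))\,(1+\tilde O(\sigma)).\tag{13}$$

**Lemma 7.** *Consider the pattern $(s,i)$ with $\ell\le\ell_0$ and generic $\theta$. There are orthonormal vectors $e_0,e_1$, depending only on $(s,i,\theta)$, with the following property. Decompose $N=G_0e_0+G_1e_1+N_\perp$ orthogonally, and put $\xi=\zeta+G_1$. If $\zeta$ and $\|N\|$ are $\tilde O(1)$, then*
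$$Y-P_s(Y)=\sigma(\xi e_1+N_\perp)+\tilde O(\sigma^{3/2}),\qquad Y-P_{s,i}(Y)=\sigma N_\perp+\tilde O(\sigma^{3/2}),\tag{14}$$
$$\|B_{s,i}(Y)-B_s(Y)\|^2=\sigma^2(\xi^2+o(1)),\qquad\ell\,\Lambda_i(Y)\le C^\ell e^{(\xi^2-t^2)/2}.\tag{15}$$

*Proof.* Let $e_0=\gamma'/\|\gamma'\|$ and $z=(0,\dots,0,\gamma_i',\dots,\gamma_\ell')/\gamma_i'$. Taylor's formula gives $X=\gamma(\theta)+\sigma\kappa\zeta z+\tilde O(\sigma^2)$. Put $A_-=\sum_{j<i}\gamma_j'^2$ and $A_+=\sum_{j\ge i}\gamma_j'^2$. The component of $z$ orthogonal to $e_0$ has squared norm
$$\frac{A_-A_+}{(A_-+A_+)\gamma_i'^2}=\kappa^{-2}.$$
Let $e_1$ be its direction. Then $Y-\gamma(\theta)=\sigma(\xi e_1+N_\perp)+\tilde O(\sigma)e_0+\tilde O(\sigma^2)$.

The tangent lines of the two segment curves at $\gamma(\theta)$ span the same plane as $e_0,e_1$. Applying Lemma 6(ii) to $\Gamma_s$ and to both segment curves gives (14). Lemma 6(iii), (11) and the identity $\sigma=e^{-t^2/2}$ then give (15). ∎

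#### 3) Structure estimation

**Lemma 8.** *For $\lambda=t^2\sigma^2$ and $n\ge\sigma^{-3}$,*
$$R_n^\infty(\lambda)\le q_0\sigma^2+\tfrac23Kt^3\sigma^3+Ct\sigma^3 .$$

*Proof.* For an interval $I$, let $T=T(Y_I)$ minimize (10) on $I$ alone. Replacing one coordinate of a minimizer by $X_j$ creates at most two jumps. Therefore both $\hat X$ and $T$ satisfy
$$|u_j-X_j|\le\sigma(2|N_j|+\sqrt2\,t).\tag{16}$$
In particular, their conditional risk per site, given the source, is at most $Ct^2\sigma^2$.

Put $\eta=8(1+L)t\sigma$. If $|N_{j-1}|,|N_j|\le3t$, then (16) shows that for either minimizer
$$u_j=f_p(u_{j-1})\quad\Longrightarrow\quad|X_j-f_p(X_{j-1})|\le\eta .\tag{17}$$
A standard Gaussian variable exceeds $3t$ in modulus with probability at most $2\sigma^9$, and the loss per site is at most one. On intervals of length at most $\ell_1$, we may therefore assume that the noise on the interval and at its two neighbors is bounded by $3t$, and likewise in one further direction determined by the source. The total cost of this assumption is $n\tilde O(\sigma^9)$.

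*Step 1: decoupling.* Call an innovation at $j$ *strong* if $\min_p|X_j-f_p(X_{j-1})|>\eta$, and *weak* otherwise. Strong innovations divide the line into *blocks*. Given the past, the next symbol is a strong innovation with probability at least $q_0/2$, and a weak one with probability at most $C\eta$. So the probability that a block of length $l$ starts at a given site, and has weak innovations at $r$ prescribed positions, is at most $(C\eta)^r(1-q_0/2)^{l-1-r}$.

Together with (16), this shows that each of the following families has total expected loss at most $Cn\sigma^3$:

- blocks not contained in $[2,n-1]$, which cover $O(1)$ sites on average;
- blocks longer than $\ell_1$;
- blocks with at least two weak innovations;
- blocks with one weak innovation and length greater than $\ell_0$.

For the last two families, the bounds are $Cnt^2\sigma^2\eta^2$ and $Cnt^2\sigma^2\eta\sum_{l>\ell_0}l^2(1-q_0/2)^l$.

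By (17), $\hat X$ jumps at both boundaries of any other block $I$. Replacing $\hat X_I$ cannot increase the penalty at those boundaries, so $\hat X_I=T(Y_I)$. It now suffices to sum the loss of $T$ over all segments of length at most $\ell_1$, and over all pairs of segments of total length at most $\ell_0$ that are separated by a weak innovation. In these sums we drop the requirement that the outer innovations be strong, which only adds nonnegative terms.

*Step 2: single segments.* Here $J(X_I)=0$, so $\|T-X_I\|\le2\sigma\|N_I\|$. Call the segment *degenerate* if some $X_j$ in it lies within $C_0\eta$ of $E$. We choose $C_0\ge1$ so that otherwise (9) gives $|f_p(X_j)-f_{p'}(X_j)|>\eta$.

Let $g$ be the stationary density. Let $\mathcal L$ be the positive operator that sends a density to the sum of its images under the $f_p$, weighted by the $q_p$. Then $\mathcal Lg=g-q_0\pi_c\le(1-c)g$, and so $\mathcal L^lg\le(1-c)^lg$. Thus, given $X_j$, the time since the last innovation has a uniform geometric tail. The time to the next innovation is geometric and independent of $X_j$. The segment containing $j$ therefore has bounded conditional mean length. Since $g$ is bounded, degenerate segments contribute at most $Cn\eta\sigma^2\le Cnt\sigma^3$.

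Consider a nondegenerate segment with string $s$ and unit tangent $e$ at $X_I$, and assume $|\langle N_I,e\rangle|\le3t$. By (17), $T$ follows the true label wherever it does not jump. If it has no jumps, then $T=P_s(Y_I)$.

Suppose instead that it jumps on a set $\mathcal J$ of $r\ge1$ sites. Its $r+1$ parts lie on the curves of the corresponding substrings. Their tangents at the true signal span an $(r+1)$-dimensional space containing $e$. Let $\chi^2_{\mathcal J}$ be the squared norm of the projection of $N_I$ onto the orthogonal complement of $e$ in this space. For fixed $\mathcal J$, it is chi-squared with $r$ degrees of freedom. Optimality of $T$ and Lemma 6(ii) give
$$rt^2\sigma^2\le\operatorname{dist}(Y_I,\Gamma_s)^2-\|Y_I-T\|^2\le\sigma^2(\chi^2_{\mathcal J}+1).$$
For $r=1$,
$$\mathbb E\big[\|N_I\|^2;\ \chi_{\mathcal J}^2\ge t^2-1\big]\le C\ell t\sigma .$$
For $r\ge2$, the Chernoff bound gives $\mathbb P(\chi^2_{\mathcal J}\ge rt^2-1)\le C(\sqrt5\,\sigma^{4/5})^r$. There are at most $\ell^r$ sets of size $r$, so these probabilities sum to $\tilde O(\sigma^{8/5})$.

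By Lemma 6(i), the conditional risk of a nondegenerate segment is thus at most $\sigma^2+C\ell^5t\sigma^3$. Segments start with frequency $q_0$ and have geometric lengths. All single segments together contribute at most $n(q_0\sigma^2+Ct\sigma^3)$.

*Step 3: pairs.* Every pair under consideration has some pattern $(s,i)$ with $|\theta'-\gamma_i(\theta)|\le\eta$. This implies $\zeta=\tilde O(1)$. For a fixed pattern, nongeneric $\theta$ contribute $\tilde O(\sigma^{7/2})$, by (16).

Let $\theta$ be generic. If $T$ has a jump, then $J(T)\ge J(X_I)$, and so $\|T-X_I\|\le2\sigma\|N_I\|$. If $T$ has no jump, it lies within $\tilde O(\sigma)$ of $\gamma(\theta)$, and (9) forces its labels to be $s$. Hence $T=P_s(Y_I)$. Comparing its cost with that of $P_{s,i}(Y_I)$, and using (14), we get
$$\xi^2\le t^2+1,\qquad T-X_I=\sigma(G_0e_0-\zeta e_1)+\tilde O(\sigma^{3/2}).$$
In both cases,
$$\sigma^{-2}\|T-X_I\|^2\le\zeta^2\,\mathbf 1\{\xi^2\le t^2+1\}+4\|N_I\|^2+1 .$$
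The last two terms contribute at most $C\ell\eta\sigma^2$ to the risk. For the first term, use (13) and
$$\int_{\mathbb R}\zeta^2\,\mathbb P(|\zeta+G_1|\le x)\,d\zeta=\tfrac23x^3+2x,\qquad x=\sqrt{t^2+1}.$$
Multiplying by $\nu_{s,i}$ and summing over patterns and positions gives at most $n(\frac23Kt^3\sigma^3+Ct\sigma^3)$. ∎

#### 4) Lower bounds

Let $X^*=\mathbb E[X^n|Y^n]$.

**Lemma 9.** *For $n\ge\sigma^{-3}$,*
$$\mathrm{mmse}_n(\sigma)\ge q_0\sigma^2+\tfrac23Kt^3\sigma^3-Ct\sigma^3 .$$

*Proof.* Let $B=\mathbb E[X^n|Y^n,\mathbf S]$. By orthogonality,
$$n\,\mathrm{mmse}_n=\mathbb E\|X-B\|^2+\mathbb E\|B-X^*\|^2 .$$
On average, $[1,n]$ contains at least $q_0n-C$ complete segments. By Lemma 6(i), the first term is at least $n(q_0\sigma^2-C\sigma^3)$.

For the second term, say that label $p$ *fits* at $j$ if $|Y_j-f_p(Y_{j-1})|\le\sigma^{3/4}$. For an interval $I\subset[2,n-1]$ and a string $s$ of length $\ell=|I|$, let $\mathcal G_{I,s}$ be the following event: no label fits at $\min I$ or at $\max I+1$, and at each other site of $I$ exactly the label prescribed by $s$ fits. This event is determined by $Y$. For each value of $Y$, the pairs $(I,s)$ for which it occurs have disjoint intervals.

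Fix $(I,s)$ with $2\le\ell\le\ell_0$. Let $\mathcal C_0$ be the event that $I$ is a segment with string $s$. For $2\le i\le\ell$, let $\mathcal C_i$ be the event that $I$ has pattern $(s,i)$. These events are disjoint. On them, $B_I$ equals $B_s(Y_I)$ and $B_{s,i}(Y_I)$, respectively. Under each of them, the observations outside $I$ are independent of $Y_I$ and have the same law. Hence $\mathbb P(\mathcal C_i|Y)=\Lambda_i(Y_I)\,\mathbb P(\mathcal C_0|Y)$.

Assign a fraction $1/\ell$ of the loss on $\mathcal C_0$ to each $i$. For every vector $x$,
$$\frac1\ell\|x-B_s\|^2+\Lambda_i\|x-B_{s,i}\|^2\ge\frac{\Lambda_i}{1+\ell\Lambda_i}\|B_{s,i}-B_s\|^2 .$$
Taking $x=X_I^*$ gives
$$\mathbb E\|B-X^*\|^2\ge\sum_{I,s,i}\mathbb E\Big[\frac{\|B_{s,i}-B_s\|^2}{1+\ell\Lambda_i};\ \mathcal G_{I,s}\cap\mathcal C_i\Big].\tag{18}$$

Restrict each expectation to generic $\theta$, $\|N_I\|_\infty\le3t$ and $|\xi|\le t$. Then $Y_I=\gamma(\theta)+\tilde O(\sigma)$, so (9) shows that the interior conditions of $\mathcal G_{I,s}$ hold. The two neighboring observations have bounded densities and are independent of the signal and noise on $I$. The two boundary conditions therefore hold with conditional probability at least $1-C\sigma^{3/4}$.

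Now use (13) and (15), and integrate over $\zeta$ with $\theta$ and $N_I$ fixed. Since $t^2-\xi^2\ge t(t-|\xi|)$ for $|\xi|\le t$,
$$\int_{-t}^t\frac{(\xi^2-1)_+\,d\xi}{1+C^\ell e^{(\xi^2-t^2)/2}}\ \ge\ \tfrac23t^3-2t-2t^2\int_0^\infty\min(1,C^\ell e^{-tx/2})\,dx\ \ge\ \tfrac23t^3-C'\ell t .$$
Each term of (18) is thus at least
$$\nu_{s,i}\,\sigma^3\Big(\tfrac23t^3\int_0^1\pi_c(\theta)\pi_c(\gamma_i(\theta))\kappa_{s,i}(\theta)\,d\theta-C\ell t\Big).$$
Each string has at least $n-\ell_0-1$ possible positions. Strings longer than $\ell_0$ contribute $O(t^{-3})$ to (6). Summing proves the lemma. ∎

*Proof of Theorem 2.* The limit in $b$ exists by Lemma 5. Since $\mathrm{mmse}_n\le R_n^\infty$, Lemmas 8 and 9 give (a) and (b).

For (c), we use the identity $R_n^\infty-\mathrm{mmse}_n=\frac1n\mathbb E\|\hat X-X^*\|^2$. Choose a closed interval $\Theta\subset(0,1)$ of positive length such that $\Theta$ and $f_1(\Theta)$ avoid $E$. Let $s=(1)$, so that $\Gamma_s$ is the graph of $f_1$. Let $I=\{j,j+1\}$ with $2\le j\le n-2$, and define $\mathcal C_0,\mathcal C_2$ as in Lemma 9. For an interval $\mathcal D\subset[0,\sqrt\sigma]$, let $\mathcal H$ be the event that

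- $Y_j\in\Theta$ and $\operatorname{dist}(Y_I,\Gamma_s)\in\mathcal D$;
- $Y_{j-1},Y_{j+2}\in[0,1]$;
- $|Y_l-f_p(Y_{l-1})|\ge c_0$ for $l\in\{j,j+2\}$ and every $p$.

Here $c_0>0$ is a small constant. Given $S_j=S_{j+1}=S_{j+2}=0$, the four observations are independent, with densities bounded below on $[0,1]$. For fixed $Y_j\in\Theta$, the distance to $\Gamma_s$ is a 1-Lipschitz function of $Y_{j+1}\in[0,1]$ that takes every value in $\mathcal D$. It follows that $\mathbb P(\mathcal H)\ge c|\mathcal D|$.

On $\mathcal H$, all four observations lie in $[0,1]$. Replacing $\hat X_l$ by $Y_l$ shows that $|\hat X_l-Y_l|\le\sqrt{2\lambda}$ at these sites. So $\hat X$ jumps at $j$ and at $j+2$, and $\hat X_I$ minimizes (10) on $I$. Consequently
$$\hat X_I\in\{Y_I,P_s(Y_I)\},$$
and the second value is taken if $\operatorname{dist}(Y_I,\Gamma_s)^2<\lambda$.

For any event $\mathcal C$, the vector $W=\mathbb E[X_I|Y,\mathcal C]$ satisfies $\|W-X_I^*\|^2\le2\,\mathbb P(\mathcal C^c|Y)$. Therefore
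$$\mathbb E\|\hat X_I-X_I^*\|^2\ge\tfrac12\,\mathbb E\big[\|\hat X_I-W\|^2;\mathcal H\big]-2\,\mathbb P(\mathcal H\setminus\mathcal C).\tag{19}$$

First take $\mathcal D=[\sigma(t-1/t),\sigma t]$ and $\mathcal C=\mathcal C_0\cup\mathcal C_2$. The event $\mathcal H\setminus\mathcal C$ requires $\sigma|N_l|\ge c$ at one of the four sites, so its probability is at most $Ce^{-c/\sigma^2}$. On $\mathcal H$, Lemma 6(iii) gives $c\le\Lambda_2\le C$ and
$$W=\frac{P_s(Y_I)+\Lambda_2Y_I}{1+\Lambda_2}+\tilde O(\sigma^2).$$
This point is at distance at least $ct\sigma$ from both possible values of $\hat X_I$. Since $\mathbb P(\mathcal H)\ge c\sigma/t$, the right side of (19) is at least $ct\sigma^3$.

If $\lambda\ge16t^2\sigma^2$, take instead $\mathcal D=[\sqrt\lambda/2,3\sqrt\lambda/4]$ and $\mathcal C=\mathcal C_2$. On $\mathcal H$ we then have $\hat X_I=P_s(Y_I)$ and $W=Y_I+\tilde O(\sigma^2)$. The event $\mathcal H\cap\mathcal C_0$ requires $\|N_I\|\ge2t$, which has probability $\sigma^4$. So the right side of (19) is at least $c\lambda^{3/2}-C\sigma^4\ge c'\lambda^{3/2}$.

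Summing over $j$ counts each site at most twice, and proves (c). ∎

## VI. Conclusions

For piecewise structured sources whose rules have bounded memory, the Q-MAP denoiser with a fixed window attains the information dimension for arbitrarily long blocks, and no denoiser does better. For regular first-order Markov sources, the weight $\lambda=2\sigma^2\ln(1/\sigma)$ also attains the second term of the MMSE. The remaining gap has order $\sigma^3\sqrt{\ln(1/\sigma)}$. A gap of this order arises because the conditional mean averages two explanations of a borderline jump, while Q-MAP selects one of them.

Two limitations remain. Theorem 1 gives no rate, and its choice of $\varepsilon(\sigma)$ depends on the source. Theorem 2 requires (B1)–(B3) and, like the theorems of [1], takes $b\to\infty$ first.
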